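# Distribution-Free Sampling Rates for Monotone Chance-Constrained Models with Application to Power Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider chance-constrained programs in which the decisions form a compact sublattice of the unit cube, raising a decision never destroys feasibility, and the cost is Lipschitzian in a weighted ℓ₁-norm. For every such program and every probability distribution, $n$ independent observations determine the trade-off between cost and reliability with an expected error which, averaged over the budget, is at most a universal multiple of a Rademacher average $\Delta_n$ of the lattice alone. The same bound holds for the true loss of reliability of the sample solutions, after a slight upward rounding. No density, convexity, or Vapnik–Chervonenkis property is assumed. If the lattice is convex and symmetric and $\Delta_n$ exceeds a universal multiple of $(\log(2n)/n)^{1/2}$, no method improves the worst-case loss by more than a constant factor. Estimates at a fixed probability level follow under growth conditions on the optimal value. For a power-dispatch model with ramp-limited demand and sufficient thermal reserve, the error is at most of order $n^{-1/2}(\log n)^{3/4}$, independently of the number of time periods.

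**Key Words.** Chance-constrained programming, empirical measures, lattices, minimax rates, power dispatch.

## 1. Introduction

Many planning problems ask for the cheapest provision of a resource which suffices with a prescribed probability. They have the form

$$\min\{f(x): x\in L,\ \mu(\{z\in\mathbb R^s: x\in X(z)\})\ge p\}, \tag{1}$$

where $L\subset\mathbb R^m$ is the set of decisions and $X(z)$ consists of the decisions adequate for the scenario $z$. Usually, $\mu$ is known only through independent observations $\xi_1,\dots,\xi_n$. We ask how accurately (1) can be solved from these observations when nothing is known about $\mu$.

Römisch and Schultz (Ref. 1) bound the changes in optimal values and solutions by a discrepancy, that is, by the largest error in the constraint probability over all decisions. They combine this with the Dvoretzky–Kiefer–Wolfowitz inequality and apply the result to power dispatch. The approach was refined in Refs. 2 and 3. Like other arguments by uniform convergence (Refs. 4 and 5), it needs a class of constraint events of small complexity. Even for the constraint $x\ge z$, the discrepancy can be close to one when $m\gg n$.

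Other methods have different requirements. Scenario bounds (Ref. 6) use convexity and grow with $m$. Rockafellian relaxations (Ref. 7) cover general distributions, with rates under additional regularity assumptions. One can also round the decisions to a finite net and apply a union bound, in the manner of Luedtke and Ahmed (Ref. 8). For ramp-limited profiles, whose entropy at accuracy $\epsilon$ is of order $1/\epsilon$, this gives errors of order $n^{-1/3}$ in cost and reliability at every level.

We show that, for monotone constraints on a lattice, the complexity of the constraint events is irrelevant. Theorem 2.2 bounds the error, averaged over the budget, by a quantity $\Delta_n$ which depends on neither $X$ nor $\mu$. Theorem 2.3 treats a fixed probability level under growth conditions. Theorem 3.1 is a converse for convex symmetric lattices, up to an additive term of order $(\log(2n)/n)^{1/2}$. Above that threshold, it identifies the minimax rate, and it shows that the constraint $x\ge z$ with a linear cost is already as hard as any monotone constraint. Section 4 concerns power dispatch. Our results are statistical; we do not address the cost of solving the sampled problem.

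The underlying observation is simple. Suppose that two nearly optimal decisions are close to each other but serve very different scenarios. Then their componentwise maximum is hardly more expensive and much more reliable, which can happen only for a small set of budgets. Thus, optimality supplies a variance bound of the kind that is assumed as a margin condition in classification (Ref. 9).

To exploit this, we use an offset process (cf. Ref. 10) and a comparison by Gibbs measures. The latter borrows from Chatterjee's proof of the Sudakov–Fernique inequality (Ref. 11) and from the stability argument for exponential weights in Ref. 12. The exponent $3/4$ in the application comes from the matching theorems of Refs. 13–15.

We now fix the notation. Let $\tau_1,\dots,\tau_m>0$ be weights with sum one, and put $\|x\|:=\sum_i\tau_i|x_i|$. Inequalities, maxima $\vee$, and minima $\wedge$ of vectors are taken componentwise, and $\mathbf 1:=(1,\dots,1)$. The following is assumed throughout.

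- **(A1)** $L$ is a closed subset of $[0,1]^m$ which contains $0$ and $\mathbf 1$ and is closed under $\vee$ and $\wedge$.
- **(A2)** $X$ has a closed graph, and $x\in X(z)$, $y\ge x$ imply $y\in X(z)$.
- **(A3)** $|f(x)-f(y)|\le\|x-y\|$ on $L$, and $\min_L f=0$.

Put $X^-(x):=\{z:x\in X(z)\}$ and $F(x):=\mu(X^-(x))$. The reliability $F$ is nondecreasing and upper semicontinuous. Let $\varphi(p)$ be the optimal value of (1), and let

$$\rho(v):=\max\{F(x):x\in L,\ f(x)\le v\},\qquad v\ge0,$$

be the best reliability attainable with the budget $v$. The function $\rho$ is nondecreasing, right-continuous, and constant for $v\ge1$. Moreover, $\varphi(p)\le v$ iff $p\le\rho(v)$. We write $F_n,\varphi_n,\rho_n$ when $\mu$ is replaced by the empirical measure.

A *test point* is a random pair $(i,u)$, where $i$ has the distribution $\tau$ and $u$ is independent of $i$ and uniform on $(0,1]$. For independent test points $(i_j,u_j)$, $j\le N$, let

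$$I_N(x):=\{j:u_j\le x_{i_j}\},\qquad W_N(x):=|I_N(x)|-N\|x\|.$$

With independent symmetric signs $\sigma_j$ and $\sigma(I):=\sum_{j\in I}\sigma_j$, define

$$R_N:=E\max_{x\in L}\sigma(I_N(x)),\qquad \Delta_N:=R_N/N .$$

By Jensen's inequality, $R_N$ is nondecreasing. Since $0,\mathbf 1\in L$, Khintchine's inequality gives $R_N\ge\sqrt{N/8}$. Symmetrization gives

$$E\sup_L W_N\le2R_N,\qquad E\sup_L(-W_N)\le2R_N. \tag{2}$$

For symmetrization and for the Hoeffding and bounded-difference inequalities, see Ref. 16. Probability spaces are complete, and selections of solutions are taken to be measurable.

## 2. Sensitivity Analysis

For $k>0$ and $x\in L$, put

$$G_k(x):=\max\{F(y)-F(x)-k\|y-x\|:y\in L,\ y\ge x\}\ge0 .$$

This number is large when reliability can be bought cheaply at $x$. The following theorem replaces the Dvoretzky–Kiefer–Wolfowitz inequality in our analysis.

**Theorem 2.1.** For each $N\ge1$, there are a finite set $L^{(N)}\subset L$ and a Borel map $x\mapsto x^+$ from $L$ to $L^{(N)}$, depending only on $L,\tau,N$, such that

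$$x\le x^+,\qquad\|x^+-x\|\le8\Delta_N, \tag{3}$$

and the following holds. For all $X,\mu,n$ and all $a,k>0$, with $\theta:=e^{2a}-1$,

$$E\max_{x\in L^{(N)}}\,[F_n(x)-F(x)-\theta G_k(x)]\le\frac{14R_N}{an}+8\theta k\Delta_N . \tag{4}$$

The proof needs an entropy bound for lattices of sets.

**Lemma 2.1.** Let $\mathcal T$ be a family of subsets of $\{1,\dots,N\}$ which contains the empty and the full set and is closed under unions and intersections. Put $R:=E\max_{I\in\mathcal T}\sigma(I)$. Consider a probability distribution on $\mathcal T$ with entropy $H$, and let $\langle\cdot\rangle$ denote the average over independent draws $I,J$ from it. Then,

$$H\le(2\log3)R+(2\log2)\langle|I\setminus J|\rangle .$$

**Proof.** Let $T_j$ be the smallest member of $\mathcal T$ containing $j$, and define a preorder by $l\preceq j$ iff $l\in T_j$. Let $S$ be a largest set of pairwise incomparable elements, and let $w:=|S|$. The union of the sets $T_j$ with $j\in S$, $\sigma_j=1$ belongs to $\mathcal T$ and meets $S$ exactly in its positive elements. It is independent of the signs outside $S$. Hence, $R\ge w/2$.

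By Dilworth's theorem (Ref. 17), the ground set splits into $w$ chains $C_1,\dots,C_w$. Each $I\in\mathcal T$ meets each chain in an initial segment. Put $q_j:=\langle 1_{j\in I}\rangle$ and $I_0:=\{j:q_j>1/2\}$. Then $I$ is determined by the integers

$$d_l(I):=|I\cap C_l|-|I_0\cap C_l|,\qquad l\le w.$$

Therefore, the numbers $3^{-w}2^{-\sum_l|d_l(I)|}$, $I\in\mathcal T$, have sum at most one. Nonnegativity of relative entropy yields

$$H\le w\log3+(\log2)\langle|I\triangle I_0|\rangle .$$

Finally,

$$\langle|I\triangle I_0|\rangle=\sum_j\min\{q_j,1-q_j\}\le2\sum_jq_j(1-q_j)=2\langle|I\setminus J|\rangle.\qquad\square$$

**Proof of Theorem 2.1.** *Step 1: The rounding.* Given $N$ test points, the family $\mathcal T:=\{I_N(x):x\in L\}$ satisfies the assumptions of Lemma 2.1. Let $R$ be as in that lemma, and let $D:=\sup_LW_N-\inf_LW_N$. We have $ER=R_N$ and, by (2), $ED\le4R_N$. We can thus fix the test points, once and for all, such that

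$$4R+D\le8R_N. \tag{5}$$

By the definition of $D$, all $x,y\in L$ satisfy

$$N\|(x\vee y)-y\|\le|I_N(x)\setminus I_N(y)|+D. \tag{6}$$

For $I\in\mathcal T$, the set $\{x\in L:I_N(x)=I\}$ is closed under $\vee$. Its componentwise supremum $x_I$ is therefore the limit of an increasing sequence from this set, and $x_I\in L$. Put $L^{(N)}:=\{x_I:I\in\mathcal T\}$ and $x^+:=x_{I_N(x)}$. Passing to the limit in (6), we obtain $N\|x^+-x\|\le D$, which gives (3), and

$$N\|(x_I\vee x_J)-x_J\|\le|I\setminus J|+D .$$

Let $B_I:=X^-(x_I)$. By (A2), $B_I\cup B_J\subset X^-(x_I\vee x_J)$. Consequently,

$$\mu(B_I\setminus B_J)\le F(x_I\vee x_J)-F(x_J)\le G_k(x_J)+\frac kN\big(|I\setminus J|+D\big). \tag{7}$$

*Step 2: A Gibbs measure.* Put

$$Y_I:=\sum_{l=1}^n1_{B_I}(\xi_l)-n\mu(B_I)-n\theta G_k(x_I).$$

Take the signs independent of the observations. Consider the random distribution on $\mathcal T$ with weights $\mathcal Z^{-1}\exp(aY_I+\sigma(I))$, where $\mathcal Z$ is the normalizing constant. We use $H$, $\langle\cdot\rangle$, and $q_j$ as in Lemma 2.1.

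Fix all variables except $\sigma_j$, and let $q^\pm$ be the value of $q_j$ for $\sigma_j=\pm1$. Then $q^+(1-q^-)=e^2q^-(1-q^+)$, whence

$$q^+-q^-=(1-e^{-2})\,q^+(1-q^-)\ge\tfrac45\,q^\pm(1-q^\pm).$$

Thus, $E\sigma_jq_j\ge\frac25Eq_j(1-q_j)$. Summing over $j$ and using $E\langle\sigma(I)\rangle\le R$, we get

$$E\langle|I\setminus J|\rangle\le\tfrac52R. \tag{8}$$

Lemma 2.1 now shows that

$$EH+R\le(2\log3+5\log2+1)R\le7R\le14R_N. \tag{9}$$

*Step 3: Replacing one observation.* Put $q(z):=\langle1_{B_I}(z)\rangle$. Replace $\xi_l$ by an independent copy $\xi'$, and let $q'(z)$ be the corresponding function. Each unnormalized weight changes by a factor in $[e^{-a},e^a]$. Hence, $q'(1-q)\le e^{2a}q(1-q')$, which implies

$$q'\le q+\theta q(1-q).$$

By exchangeability, $Eq(\xi_l)=Eq'(\xi')$. Since $\xi'$ is independent of the function $q$,

$$E\langle1_{B_I}(\xi_l)\rangle\le E\int[q+\theta q(1-q)]\,d\mu=E\langle\mu(B_I)\rangle+\theta E\langle\mu(B_I\setminus B_J)\rangle .$$

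Sum over $l$ and insert (7). The terms containing $G_k$ cancel, and (8) and (5) give

$$E\langle Y_I\rangle\le\frac{n\theta k}{N}\Big(\frac52R+D\Big)\le8n\theta k\Delta_N. \tag{10}$$

*Step 4: Conclusion.* A maximizer of $Y_I$ can be chosen independently of the signs. Therefore,

$$aE\max_IY_I\le E\log \mathcal Z=EH+aE\langle Y_I\rangle+E\langle\sigma(I)\rangle .$$

Together with (9) and (10), this proves (4). $\square$

In the rest of this section, $x^+$ is the rounding for $N=n$, and $\epsilon:=8\Delta_n$. For $k\ge1$, put

$$\beta_k:=\max_{x\in L^{(n)}}\,[F_n(x)-F(x)-\tfrac12G_k(x)].$$

The choice $a=1/(5\sqrt k)$ gives $\theta\le1/(2\sqrt k)$. Moreover, one observation changes $\beta_k$ by at most $1/n$. Hence, by (4) and the bounded-difference inequality,

$$E\beta_k\le74\sqrt k\,\Delta_n,\qquad P\big(\beta_k>74\sqrt k\,\Delta_n+t\big)\le e^{-2nt^2},\quad t>0. \tag{11}$$

For a budget $v\ge\epsilon$, let $\hat x(v):=x^+$, where $x$ is any maximizer of $F_n$ on $\{x\in L:f(x)\le v-\epsilon\}$. For $v<\epsilon$, let $\hat x(v)$ minimize $f$. In both cases, $f(\hat x(v))\le v$. Our main upper bound needs no assumption beyond (A1)–(A3).

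**Theorem 2.2.** For every probability distribution $\mu$ and every $n$,

$$E\int_0^1|\rho_n(v)-\rho(v)|\,dv\le166\,\Delta_n, \tag{12}$$

$$E\int_0^1[\rho(v)-F(\hat x(v))]\,dv\le320\,\Delta_n. \tag{13}$$

The integral in (12) equals $\int_0^1|\min\{\varphi_n(p),1\}-\min\{\varphi(p),1\}|\,dp$.

**Proof.** We may assume that $\epsilon<1$. Let $k(v)\in[1,\infty]$ be the least $k\ge1$ such that $\rho(v+t)\le\rho(v)+kt$ for all $t>0$.

For fixed $k\ge1$, the function $h(v):=\sup_{t\ge0}[\rho(v+t)-kt]$ is nondecreasing, with values in $[0,1]$. If $k(v)>k$, then $h(v)>\rho(v)$. Right-continuity of $\rho$ then gives $h(v+\eta)=h(v)+k\eta$ for small $\eta>0$. Since $\int h'\le1$, the set $\{v:k(v)>k\}$ has measure at most $1/k$. It follows that

$$\int_0^1\sqrt{k(v)}\,dv\le1+\int_1^\infty t^{-2}\,dt=2. \tag{14}$$

Fix $v\in[\epsilon,1]$ with $k:=k(v)<\infty$, and write $\hat x=\hat x(v)$. Every $y\in L$ satisfies

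$$F(y)\le\rho(v+\|y-\hat x\|)\le\rho(v)+k\|y-\hat x\|.$$

Thus, $F(\hat x)+G_k(\hat x)\le\rho(v)$. Let $x^*$ attain $\rho(v-\epsilon)$, and put $e:=F(x^*)-F_n(x^*)$. Then,

$$\rho(v-\epsilon)-e\le\rho_n(v-\epsilon)\le F_n(\hat x)\le\beta_k+\tfrac12[F(\hat x)+\rho(v)]\le\beta_k+\rho(v).$$

With $d(v):=\rho(v)-\rho(v-\epsilon)$, this yields

$$\rho(v)-F(\hat x)\le2[\beta_k+d(v)+e],$$

$$0\le\rho_n(v-\epsilon)-\rho(v-\epsilon)+e\le\beta_k+d(v)+e .$$

We have $Ee=0$, $E|e|\le1/(2\sqrt n)\le2\Delta_n$, and $\int_\epsilon^1d(v)\,dv\le\epsilon$. Take expectations and integrate, using (11) and (14). In each integral, the omitted interval contributes at most $\epsilon$. This gives (12) and (13).

The last assertion holds because both integrals equal the area of the symmetric difference of $\{(v,p):p\le\rho(v)\}$ and $\{(v,p):p\le\rho_n(v)\}$ in the unit square. $\square$

**Remark 2.1.** Theorem 2.2 cannot be obtained from a discrepancy bound, and the averaging cannot be omitted. Take equal weights, $m>n$, $\Lambda>0$, and the *ramp lattice*

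$$L_\Lambda:=\{x\in[0,1]^m:|x_{i+1}-x_i|\le\Lambda/m,\ i<m\}.$$

Let $X(z)=\{x:x\ge z\}$ and $f(x)=\|x\|$. Let $\mu$ be uniform on the $m$ points $\frac12\mathbf 1+\eta e_i$, where $e_i$ is the $i$th unit vector and $\eta=\min\{\Lambda/m,1/2\}$. At the budget $v=\frac12+\eta n/m$, we have $\rho_n(v)=1$ and $\rho(v)=n/m$. The discrepancy is thus at least $1-n/m$. Nevertheless, $\Delta_n\to0$ uniformly in $m$, by Proposition 3.1 below.

We turn to a fixed probability level.

**Theorem 2.3.** Let $p\in(0,1)$ with $\varphi(p)<\infty$. Assume that, for some $k\ge1$, $\kappa>0$, and $0<\delta_0\le\min\{p,1-p\}$,

$$\varphi(q)\ge\varphi(p)+(q-p)/k,\qquad p\le q\le1, \tag{15}$$

$$|\varphi(q)-\varphi(p)|\le\kappa|q-p|,\qquad|q-p|\le\delta_0. \tag{16}$$

Let $t>0$ be such that $\delta:=74\sqrt k\,\Delta_n+t\le\delta_0/2$. Then, with probability at least $1-2e^{-2nt^2}$,

$$|\varphi_n(p)-\varphi(p)|\le(2\kappa+1)\delta,$$

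and every solution $x$ of the sampled problem satisfies

$$f(x^+)\le\varphi(p)+(\kappa+1)\delta,\qquad F(x^+)\ge p-[2+k(\kappa+1)]\delta .$$

**Proof.** Let $x^*$ solve (1) at the level $p+\delta$. By (11) and Hoeffding's inequality, both $\beta_k\le\delta$ and $F_n(x^*)\ge p$ hold with the stated probability. On this event, $\varphi_n(p)\le\varphi(p)+\kappa\delta$. Since $\epsilon\le\delta$, the bound for $f(x^+)$ follows.

By (15), $F(y)\le p+k(f(y)-\varphi(p))_+$ on $L$. With $b:=(f(x^+)-\varphi(p))_+$, we deduce from (A3) that $F(x^+)+G_k(x^+)\le p+kb$. Hence,

$$p\le F_n(x^+)\le\delta+\tfrac12[F(x^+)+p+kb],$$

that is, $F(x^+)\ge p-2\delta-kb$. This proves the reliability estimate.

If $b=0$, it also gives $f(x^+)\ge\varphi(p-2\delta)\ge\varphi(p)-2\kappa\delta$. If $b>0$, the resulting lower bound on $f(x^+)$ is trivial. Since $\varphi_n(p)\ge f(x^+)-\epsilon$, the proof is complete. $\square$

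For $r<0$, call $\mu$ *$r$-concave* if

$$\mu(tB+(1-t)B')^r\le t\mu(B)^r+(1-t)\mu(B')^r$$

for all closed convex sets $B,B'$ and $t\in(0,1)$, where $0^r=\infty$. Logarithmically concave measures have this property for every $r<0$.

**Corollary 2.1.** Let $L$, $f$, and the graph of $X$ be convex, and let $\mu$ be $r$-concave. Assume that $0<p<\bar p:=F(\mathbf 1)$ and that $\gamma:=\varphi(p)-\varphi(p/2)>0$. Then Theorem 2.3 applies, with $k,\kappa,\delta_0$ depending only on $r,p,\bar p,\gamma$.

**Proof.** As in Corollary 2.1 of Ref. 1, convexity of the graph makes $F^r$ convex. Hence, $\varphi(q)=\psi(q^r)$, where $\psi(w):=\min\{f(x):x\in L,\ F(x)^r\le w\}$ is convex and nonincreasing. For $p<q\le1$, convexity gives

$$\varphi(q)-\varphi(p)\ge\gamma\,\frac{p^r-q^r}{(p/2)^r-p^r}\ge\frac{\gamma|r|}{(p/2)^r}\,(q-p).$$

This is (15). Put $\delta_0:=\frac12\min\{p,\bar p-p\}$. Since $0\le\psi\le1$ on $[\bar p^r,\infty)$, the absolute slope of $\psi$ on $[(p+\delta_0)^r,\infty)$ is at most $1/[(p+\delta_0)^r-\bar p^r]$. Thus, (16) holds with

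$$\kappa=|r|(p/2)^{r-1}/[(p+\delta_0)^r-\bar p^r].\qquad\square$$

## 3. Optimality of the Rate

Call $L$ *symmetric* if there is a weight-preserving permutation $\pi$ such that $(1-x_{\pi(i)})_{i\le m}\in L$ for all $x\in L$. For any metric $d$ on the index set, for example on a set of times and locations, the lattice

$$\{x\in[0,1]^m:|x_i-x_j|\le d(i,j)\text{ for all }i,j\}$$

is convex and symmetric. For equal weights, so is the lattice $L_\uparrow$ of nondecreasing vectors in $[0,1]^m$, which describes cumulative production plans.

A *rule* is a measurable map which assigns to a budget $v$ and $n$ observations a decision $\tilde x(v)\in L$ with $f(\tilde x(v))\le v$.

**Theorem 3.1.** There are universal constants $c,C>0$ with the following property. Let $L$ be convex and symmetric, and let $s=m$, $X(z)=\{x:x\ge z\}$, and $f(x)=\|x\|$. For every $n$ and every rule, there is a distribution $\mu$ on $L$ such that

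$$E\int_0^1[\rho(v)-F(\tilde x(v))]\,dv\ge c\Delta_n-C\sqrt{\log(2n)/n}.$$

**Proof.** Put $A_N:=E\sup_LW_N$. By Jensen's inequality, $A_N$ is nondecreasing. Reflecting the test points by the symmetry of $L$ shows that $E\sup_L(-W_N)\le A_N$. Write

$$\sigma(I_N(x))=\sum_j\sigma_j\big(1_{j\in I_N(x)}-\|x\|\big)+\|x\|\sum_j\sigma_j,$$

and separate the positive from the negative signs in the first sum. This gives

$$R_N\le2A_N+\sqrt N. \tag{17}$$

For a test point $(i,u)$, let $z(i,u)$ be the least element of $L$ whose $i$th component is at least $u$. For $x\in L$, we have $z(i,u)\le x$ iff $u\le x_i$.

*Step 1: Growth of $R_N$.* Let $\mu$ be the distribution of $z(i,u)$. Then $F(x)=\|x\|$ and $G_1(x)=0$ on $L$, and $n(F_n-F)$ is distributed as $W_n$. Apply Theorem 2.1 with $N=Kn$, $k=1$, and $a=\frac14\log K$, where $K\ge2$ is an integer. Including the rounding error (3), we get

$$A_n\le\Big(\frac{56}{\log K}+\frac8{\sqrt K}+\frac8K\Big)R_N .$$

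Fix a universal $K$ so large that

$$A_n\le R_N/4,\qquad N=Kn. \tag{18}$$

*Step 2: Prescribing the budget.* Put

$$Z_N(b):=\max\{|I_N(x)|:x\in L,\ \|x\|\le b\}-Nb .$$

We have $\sup_LW_N\le1+\max_{0\le j\le N}Z_N(j/N)$. One test point changes $Z_N(b)$ by at most one, so $Z_N(b)-EZ_N(b)$ is sub-Gaussian with variance factor $N/4$. Hence, there is a deterministic $b\in[0,1]$ with

$$EZ_N(b)\ge A_N-1-\sqrt{(N/2)\log(N+1)}.$$

Let $v\in[1/3,2/3]$ and $h:=v-b/3\in[0,2/3]$. By convexity, $x\mapsto h\mathbf 1+x/3$ maps $\{x\in L:\|x\|\le b\}$ into $\{x\in L:\|x\|\le v\}$.

Among $3N$ test points, an expected number $3Nh$ have $u\le h$. Those with $h<u\le h+1/3$ are again independent test points after rescaling. Their number is binomial with mean $N$ and variance less than $N$. Therefore, $EZ_{3N}(v)\ge EZ_N(b)-\sqrt N$. In view of (17),

$$EZ_{3N}(v)\ge R_N/2-C_1\sqrt{N\log(2N)}, \tag{19}$$

with a universal constant $C_1$.

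*Step 3: A random distribution.* Take $M:=3N$ test points, and let $\mu$ put mass $1/M$ on each $z(i_j,u_j)$. Then $F(x)=|I_M(x)|/M$ on $L$, and $M\rho(v)=Mv+Z_M(v)$.

Generate the observations by drawing $n$ indices uniformly with replacement, and let $S$ be the set of indices drawn. Given these draws and the test points indexed by $S$, the remaining test points are still independent with their original distribution. Averaging over $\mu$ and the observations, we find

$$E\,MF(\tilde x(v))=E\Big[M\|\tilde x(v)\|+\sum_{j\in S}\big(1_{j\in I_M(\tilde x(v))}-\|\tilde x(v)\|\big)\Big]\le Mv+A_n .$$

By (18) and (19), for $v\in[1/3,2/3]$,

$$E[\rho(v)-F(\tilde x(v))]\ge\frac{R_N/4-C_1\sqrt{N\log(2N)}}{3N}.$$

The loss is nonnegative for all other budgets. Integrate, use $R_N\ge R_n$ and $N=Kn$, and choose a realization of $\mu$ whose expected loss is at least the average. $\square$

**Remark 3.1.** For convex symmetric lattices with $\Delta_n\ge(2C/c)\sqrt{\log(2n)/n}$, Theorems 2.2 and 3.1 show that the minimax loss lies between two universal multiples of $\Delta_n$. Some subtracted term is necessary: the lattice of constant vectors has $\Delta_n\ge(8n)^{-1/2}$, although the optimal decision can be found without data. We do not know whether the logarithm is needed. The constants in the lower bound are very poor and have not been optimized.

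It remains to evaluate $\Delta_n$. Put $\lambda_n:=n^{-1/2}(\log n)^{3/4}$. Take $n$ independent uniform points in the unit square with independent symmetric signs. Let $U_n$ be the expected maximum of the signed sum over the hypographs of nondecreasing functions. Up to a reflection of the square, the König–Hall formula identifies this maximum with the number of positive points left unmatched in a maximum up-right matching. The matching theorem of Refs. 13–15 states that

$$c\,n\lambda_n\le U_n\le C\,n\lambda_n,\qquad n\ge2, \tag{20}$$

with universal positive constants.

**Proposition 3.1.** Let the weights be equal, and let $n\ge2$.

(i) For $L=[0,1]^m$ and $m\le n$, we have $\frac14\sqrt{m/n}\le\Delta_n\le\sqrt{m/n}$.

(ii) For $L=L_\uparrow$ and for $L=L_\Lambda$, $\Lambda>0$, we have $\Delta_n\le C\lambda_n$ for all $m$, and $\Delta_n\ge c\lambda_n$ for $m\ge\sqrt n$. The positive constants depend at most on $\Lambda$.

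**Proof.** (i) If $n_i$ test points have the index $i$, the reflection principle bounds their contribution by $\sqrt{n_i}$. This gives the upper bound. The sum $S_i$ of their signs satisfies $ES_i^2=n/m$ and $ES_i^4\le4(n/m)^2$. By Hölder's inequality, $E(S_i)_+\ge\frac14\sqrt{n/m}$, which gives the lower bound.

(ii) Represent a test point as $(\lceil mt\rceil,u)$, with $(t,u)$ uniform in the square. For $L_\uparrow$, we have $R_n\le U_n$.

For $L_\Lambda$, the map $(t,u)\mapsto(t,u+\Lambda\lceil mt\rceil/m)$ preserves area and maps the square onto a subset $Q$ of $[0,1]\times[0,1+\Lambda]$. It takes the hypograph of each $x\in L_\Lambda$ to the intersection of $Q$ with the hypograph of a nondecreasing function. Of $n':=2\lceil1+\Lambda\rceil n$ uniform points in the rectangle, at least $n$ lie in $Q$ with probability at least $1/2$. Deleting points does not increase the expected maximal signed sum. Thus, $R_n\le2U_{n'}$, and (20) applies.

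For the lower bound, let $\mathcal G$ be a class of functions $\zeta:[0,1]\to[0,1]$: the nondecreasing ones in the case of $L_\uparrow$, and the $\ell$-Lipschitzian ones, $\ell:=\min\{\Lambda,1\}$, in the case of $L_\Lambda$.

The expected maximal signed sum over their hypographs is at least $c'n\lambda_n$. In the first case, this is (20). In the second, consider the rhombus

$$\{(t,u):|u-\tfrac12|\le\ell\min(t,1-t)\},$$

of area $\ell/2$. An affine map takes it onto the square, and takes the parts below $\ell$-Lipschitzian graphs joining its left and right corners to the monotone hypographs, up to their boundaries. Apply (20) to the points in the rhombus; the other signs contribute zero on average.

The proof of (17) applies to $\mathcal G$. Finally, replace $\zeta$ by the vector of its suprema on the $m$ subintervals. This vector belongs to $L$, covers all points below $\zeta$, and has norm at most $\int\zeta+1/m$. By (2),

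$$2R_n\ge A_n\ge\tfrac12(c'n\lambda_n-\sqrt n)-n/m .$$

This proves the assertion for large $n$. For the remaining $n$, use $R_n\ge\sqrt{n/8}$. $\square$

## 4. Application to Power Dispatch

We consider a system of the type studied in Ref. 1, with thermal units, pumped storage plants, and an energy contract. The horizon is divided into $m$ periods of equal weight. A policy $g$ belongs to a nonempty compact convex polyhedron $\Gamma$, which describes the capacities and the storage and contract balances. Its net supply is $Ag\in\mathbb R^m$, with $A$ linear. The thermal outputs $y_{li}$, for unit $l$ and period $i$, are subject to box constraints only. The problem is

$$\min\{c(g):g\in\Gamma,\ \mu(\{z:Ag\ge z\})\ge p\}. \tag{21}$$

Here, $c(g)$ is the sum of the fuel cost $m^{-1}\sum_{l,i}c_{li}(y_{li})$ and a linear contract cost. We make three assumptions.

- **(D1)** The demand is bounded and ramp-limited: after scaling, $\mu(L_\Lambda)=1$.
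- **(D2)** With all thermal units at full load, the net supply is at least one in each period, for every admissible storage and contract schedule.
- **(D3)** The functions $c_{li}$ are convex and quadratic. After scaling, their derivatives are at most one on the operating ranges.

Assumption (D2) can be met by including emergency purchases as an additional, expensive unit.

Put $f(x):=\min\{c(g):g\in\Gamma,\ Ag\ge x\}$ for $x\in L_\Lambda$. This function is convex. By (D2) and (D3), a policy covering $x$ can be made to cover $x'$ by raising thermal outputs, at an extra cost of at most $\|(x'-x)_+\|$. Hence, (A3) holds after subtracting a constant from $c$.

If a policy $g$ covers at least one profile in $L_\Lambda$, there is a largest such profile $x(g)$. A demand $z\in L_\Lambda$ satisfies $z\le Ag$ iff $z\le x(g)$. Thus, for $p>0$, problems (21) and (1) have the same optimal value, both for $\mu$ and for the empirical measure, and $x(g)$ is optimal whenever $g$ is.

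Let $g^+$ arise from $g$ by raising thermal outputs just enough to cover $x(g)^+$, with the rounding for $N=n$. For thermal schedules, put $|y|^2:=m^{-1}\sum_{l,i}y_{li}^2$. Let $B$ be the diameter of the thermal box in this norm.

**Theorem 4.1.** Assume (D1)–(D3), and let $n\ge2$.

(i) With a constant $C$ depending only on $\Lambda$,

$$E\int_0^1|\varphi_n(p)-\varphi(p)|\,dp+E\int_0^1[\rho(v)-F(\hat x(v))]\,dv\le C\lambda_n .$$

For $m\ge\sqrt n$ and sufficiently large $n$, no rule improves the order of the second term uniformly in $\mu$, even for a single unit with linear cost.

(ii) In addition, let $\mu$ be $r$-concave, $p\in(0,1)$, $\gamma:=\varphi(p)-\varphi(p/2)>0$, and $c_{li}''\ge h>0$. Let $y^*$ be the optimal thermal schedule. For each $t>0$, with probability at least $1-2e^{-2nt^2}$, every optimal policy $g_n$ of the sampled problem, with thermal part $y_n$, satisfies

$$|c(g_n)-\varphi(p)|+\big[p-\mu(\{z:Ag_n^+\ge z\})\big]_++|y_n-y^*|^2\le C(\lambda_n+t).$$

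Here, $C$ depends only on $\Lambda,r,p,\gamma,h,B$.

**Proof.** Part (i) follows from Theorems 2.2 and 3.1 and Proposition 3.1, since $\sqrt{\log(2n)/n}=o(\lambda_n)$.

For (ii), put $\eta:=\lambda_n+t$. The left-hand side is at most $2+B^2$, so we may assume that $\eta$ is small. Corollary 2.1, with $\bar p=1$, bounds the first two terms. On the same event, $c(g_n^+)\le\varphi(p)+C\eta$, and $g_n^+$ has reliability at least $q:=p-C\eta\ge p/2$.

Let $\bar g$ attain $f(\mathbf 1)$. It has reliability one and cost at most one. Put

$$\vartheta:=\frac{q^r-p^r}{q^r-1}\le C'\eta,\qquad g':=(1-\vartheta)g_n^++\vartheta\bar g .$$

By $r$-concavity, $g'$ is feasible for (21). By convexity, $c(g')\le\varphi(p)+C''\eta$. The feasible set of (21) is convex and the cost is strongly convex in $y$. Therefore, the thermal part $y'$ of $g'$ satisfies

$$(h/2)|y'-y^*|^2\le C''\eta .$$

Let $y_n^+$ be the thermal part of $g_n^+$. Then $|y'-y_n^+|\le\vartheta B$. The total thermal increase from $g_n$ to $g_n^+$ is at most one in each period and at most $8\Delta_n$ on average, so $|y_n^+-y_n|^2\le8\Delta_n$. The triangle inequality completes the proof. $\square$

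The discrepancy method bounds the cost error in this model by a quantity of order $\sqrt{m/n}$, which deteriorates as the time grid is refined. The constants in Theorem 4.1 do not involve the number of periods or of storage plants.

Theorem 2.2 also covers models with network constraints, which Ref. 1 leaves aside. Let $x\in L_\Lambda$ be a schedule of available capacity, with a cost satisfying (A3). Let $z$ describe loads, renewable output, and outages. Let $X(z)$ consist of the schedules for which some real-time operation of the network and the storage plants serves the load. If capacity may be left unused and $X$ has a closed graph, then (A2) holds. The averaged errors in (12) and (13) are then at most $C(\Lambda)\lambda_n$, for every distribution of $z$ and every network.

## References

1. RÖMISCH, W., and SCHULTZ, R., *Distribution Sensitivity for Certain Classes of Chance-Constrained Models with Application to Power Dispatch*, Journal of Optimization Theory and Applications, Vol. 71, pp. 569–588, 1991.
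2. HENRION, R., and RÖMISCH, W., *Metric Regularity and Quantitative Stability in Stochastic Programs with Probabilistic Constraints*, Mathematical Programming, Vol. 84, pp. 55–88, 1999.
3. HENRION, R., and RÖMISCH, W., *Hölder and Lipschitz Stability of Solution Sets in Programs with Probabilistic Constraints*, Mathematical Programming, Vol. 100, pp. 589–611, 2004.
4. ALAMO, T., TEMPO, R., and CAMACHO, E. F., *Randomized Strategies for Probabilistic Solutions of Uncertain Feasibility and Optimization Problems*, IEEE Transactions on Automatic Control, Vol. 54, pp. 2545–2559, 2009.
5. NGUYEN, H. D., WESTERHOUT, J., and GUO, X., *On Rates of Convergence for Sample Average Approximations without Smoothness*, arXiv:2604.25153, 2026.
6. CAMPI, M. C., and GARATTI, S., *A Sampling-and-Discarding Approach to Chance-Constrained Optimization: Feasibility and Optimality*, Journal of Optimization Theory and Applications, Vol. 148, pp. 257–280, 2011.
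7. TIAN, L., and ROYSET, J. O., *Approximating Rockafellians Mitigate Distributional Perturbations: Discontinuous Integrands and Chance-Constrained Applications*, arXiv:2507.15801, 2025.
8. LUEDTKE, J., and AHMED, S., *A Sample Approximation Approach for Optimization with Probabilistic Constraints*, SIAM Journal on Optimization, Vol. 19, pp. 674–699, 2008.
9. MAMMEN, E., and TSYBAKOV, A. B., *Smooth Discrimination Analysis*, Annals of Statistics, Vol. 27, pp. 1808–1829, 1999.
10. LIANG, T., RAKHLIN, A., and SRIDHARAN, K., *Learning with Square Loss: Localization through Offset Rademacher Complexity*, Proceedings of the 28th Conference on Learning Theory, pp. 1260–1285, 2015.
11. CHATTERJEE, S., *An Error Bound in the Sudakov–Fernique Inequality*, arXiv:math/0510424, 2005.
12. BASSILY, R., NISSIM, K., SMITH, A., STEINKE, T., STEMMER, U., and ULLMAN, J., *Algorithmic Stability for Adaptive Data Analysis*, Proceedings of the 48th ACM Symposium on Theory of Computing, pp. 1046–1059, 2016.
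13. SHOR, P. W., *The Average-Case Analysis of Some On-Line Algorithms for Bin Packing*, Combinatorica, Vol. 6, pp. 179–200, 1986.
14. LEIGHTON, T., and SHOR, P., *Tight Bounds for Minimax Grid Matching with Applications to the Average Case Analysis of Algorithms*, Combinatorica, Vol. 9, pp. 161–187, 1989.
15. RHEE, W. T., and TALAGRAND, M., *Exact Bounds for the Stochastic Upward Matching Problem*, Transactions of the American Mathematical Society, Vol. 307, pp. 109–125, 1988.
16. BOUCHERON, S., LUGOSI, G., and MASSART, P., *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, Oxford, England, 2013.
17. DILWORTH, R. P., *A Decomposition Theorem for Partially Ordered Sets*, Annals of Mathematics, Vol. 51, pp. 161–166, 1950.
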